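# Online Planning from Simulation beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online planning over $\Gamma$ periods with independent, non-stationary scenarios and a concave objective of $K$ average outcomes. Cheung, Lyu, Teo and Wang showed that $T$ simulated scenarios give regret $\tilde O(\Gamma^{-1/2}+T^{-1/2})$. Their first term remains however much one simulates, even when a perfect policy exists. We replace it by the smallest regret that any policy with full distributional knowledge attains on the given instance. For $T\ge K\Gamma$ and any $\varepsilon\in(0,1]$, our expected regret exceeds this minimum by $\tilde O(\varepsilon/\sqrt\Gamma+\sqrt{K/T})$, plus $\tilde O(\sqrt K/\Gamma)$ if decisions are indivisible. The policy uses $T^{O(\varepsilon^{-1}\log T)}$ operations. The optimal dynamic policy can therefore be approached below the square-root scale in quasi-polynomial time, with no smoothness or non-degeneracy assumption. We extend the result to convex constraints and show that a polynomial factor in $K$ is necessary in any horizon-free bound.

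**Key words:** Online Planning; Offline Simulation; Sample Complexity; Curse of Dimensionality

## 1. Introduction

Many allocation problems are judged by totals over a whole season, such as revenue, fill rates or resource use. Each decision must be made when its request arrives. If demand changes over the season, the past says little about the future, and the planner must rely on a simulator.

Cheung, Lyu, Teo and Wang (henceforth CLTW) gave a general method for this setting. They run mirror descent on $T$ simulated scenarios, store the resulting prices, and use a random stored price in each period. For an $L$-Lipschitz concave objective, their Theorem 1 bounds the regret against the expected hindsight optimum by

$$\tilde O\Big(L\|\mathbf 1_K\|\Big(\frac1{\sqrt\Gamma}+\frac{\max\{\lambda,1\}}{\sqrt T}\Big)\Big),\tag{1}$$

where $\lambda$ depends on the mirror map. This bound stops improving once $T$ is of order $\Gamma$. Whether it has to stop depends on the instance.

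**Example 1 (Returns and production).** Let $K=1$ and $\phi(w)=-|w-1/2|$. In each period of the first half, one unit is returned with probability $1/2$. In each period of the second half, the planner may produce one unit. A planner who counts the returns has zero regret. A policy that ignores the online history, as CLTW's does, has regret $\Omega(\Gamma^{-1/2})$ for every $T$. If the two halves are swapped, every policy has regret $\Omega(\Gamma^{-1/2})$. ■

The natural target is thus $\mathrm{Reg}^\star$, the expected regret of the optimal dynamic policy for the instance at hand. **How much simulation and computation are needed to approach $\mathrm{Reg}^\star$ to an accuracy finer than $\Gamma^{-1/2}$?** At this accuracy, the general methods we know of take time exponential in $K$ or in a power of $\Gamma$.

Our **main contributions** are the following.

- **The horizon term is removed.** With divisible decisions, the expected regret is at most $\mathrm{Reg}^\star+\tilde O(L\|\mathbf 1_K\|\sqrt{K/T})$. Here $T$ counts single scenarios over all periods, not trajectories.
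- **The computation is quasi-polynomial.** Excess regret $\tilde O(\varepsilon L\|\mathbf 1_K\|/\sqrt\Gamma)$ takes $O(K/\varepsilon^2)$ samples per period and $\exp(O(\varepsilon^{-1}\log^2(K\Gamma/\varepsilon)))$ operations.
- **Constraint violation improves in the same way.** If a feasible online policy exists, the $\Gamma^{-1/2}$ term also disappears from the violation bound in CLTW's Theorem 2.
- **Some dependence on $K$ is necessary.** A horizon-free bound $\tilde O(L\|\mathbf 1_K\|K^p/\sqrt T)$ requires $p\ge1/4$. We attain $p=1/2$.

Section 2 reviews related work, and Section 3 gives the policy and its guarantees. Section 4 contains lower bounds, Section 5 two applications, and Section 6 open questions. Proofs are in the Appendix.

**Notation.** Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms. For a norm $\|\cdot\|$ on $\mathbb R^K$, put $D=\max_{\|u\|_\infty\le1}\|u\|$. Then $D=\|\mathbf 1_K\|$ for every norm that is invariant under sign changes of the coordinates.

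## 2. Literature Review

Agrawal and Devanur (2015) treated concave objectives under i.i.d. and random-order inputs. CLTW, and later Cheung and Lyu (2025), treated non-stationary inputs. For budgeted allocation, Jiang et al. (2025) allowed inaccurate forecasts, while Ghuge et al. (2025) and Faw et al. (2026) used one sample per period. By Example 1, any general analysis through a fluid or hindsight bound must keep a term of order $\Gamma^{-1/2}$.

Faster rates are known under additional structure. Examples include finitely many types or regular reward distributions (Vera and Banerjee 2021, Besbes et al. 2022, Feng et al. 2026, Xu et al. 2026) and generalized-mean welfare (Yang et al. 2026). These methods are cheaper than ours where they apply. Our guarantee covers every Lipschitz concave objective and all independent distributions.

A second line of work competes with the optimal online policy. Bounds for stochastic dual dynamic programming are exponential in the state dimension (Lan 2022, Leclère 2026) or in the horizon (Barros and Guigues 2026). Cetin et al. (2025) and Zhang and Jaillet (2025) allow general correlations, with cost $\exp(\mathrm{poly}(1/\Delta))$ at average accuracy $\Delta$. For $\Delta<\Gamma^{-1/2}$ this is exponential in a power of $\Gamma$.

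Horizon-free sample bounds are known for single-item pricing (Jin et al. 2024) and inventory control (Xie et al. 2024, Qin et al. 2026). They count trajectories, so accuracy $\Delta$ costs about $\Gamma/\Delta^2$ scenarios. A general multistage program needs this many, since it may contain $\Gamma$ unrelated estimation problems. We show that $\tilde O(K/\Delta^2)$ scenarios suffice for online planning with divisible decisions.

Several of our tools are borrowed. Low-degree approximation through a noise operator comes from learning theory (Klivans et al. 2004) and is related to polynomial decision rules (Bampou and Kuhn 2011). We also use the optimism of sample averages (Mak et al. 1999), offset inequalities (Liang et al. 2015) and the classical Rademacher–Menshov dyadic decomposition. Our solver is a primal–dual scheme like those of CLTW and of Asgari and Neely (2022). Our rounding applies the walk of Alweiss et al. (2021) by repeated halving, as in Dwivedi and Mackey (2021). To our knowledge, the value functions of Section 3.2 and the buffered policy of Section 3.3 are new.

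## 3. Models and Analysis

### 3.1. Problem Description

We use the model of CLTW, with $\Gamma\ge2$. In period $\gamma$ the planner observes $\omega_\gamma\sim\Xi_\gamma$, drawn independently of the other periods. She then selects an outcome $f_\gamma$ from a nonempty compact set $\mathcal F(\omega_\gamma)\subseteq[0,1]^K$. Her reward is $\phi(\bar f)$, where $\bar f=\Gamma^{-1}\sum_\gamma f_\gamma$ and $\phi:\mathbb R^K\to\mathbb R$ is concave and $L$-Lipschitz for $\|\cdot\|$. The usual measurability conditions are assumed.

Let $\mathcal C(\omega)$ be the convex hull of $\mathcal F(\omega)$. Decisions are *divisible* if any given convex combination of outcomes can itself be played.

**Assumption 1.** The planner can sample from each $\Xi_\gamma$ and evaluate supergradients of $\phi$. An oracle returns a maximizer in $h(\omega,\theta):=\max_{y\in\mathcal F(\omega)}\langle\theta,y\rangle$.

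An *operation* is one such call or one elementary real operation.

Let $\mathrm{OPT}$ be the supremum of $\mathbb E\phi(\bar f)$ over non-anticipatory policies that know the distributions. Let $\mathrm{UB}$ be CLTW's benchmark, the expected hindsight optimum over the sets $\mathcal C(\omega_\gamma)$. Define

$$\mathrm{Reg}=\mathrm{UB}-\phi(\bar f),\qquad \mathrm{Reg}^\star=\mathrm{UB}-\mathrm{OPT}.$$

We always have $\mathrm{Reg}^\star\le LD\sqrt{\log(2K)/(2\Gamma)}$. To see this, play a random outcome whose mean is the conditional mean of the hindsight decision given $\omega_\gamma$, and apply Jensen's and Hoeffding's inequalities.

We work with totals, through $\Phi(s)=\Gamma\phi(s/\Gamma)/(LD)$. This function is concave and 1-Lipschitz for $\|\cdot\|_\infty$.

### 3.2. A Computable Upper Bound on the Optimum

Let $T\ge K\Gamma$, and let $N$ be the largest power of two not exceeding $T/\Gamma$. The offline phase draws $\omega_\gamma^1,\dots,\omega_\gamma^N\sim\Xi_\gamma$ for each period. In the *empirical problem*, period $r$ presents $\omega_r^{i_r}$, where the indices $i_r$ are independent and uniform on $\{1,\dots,N\}$.

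A *plan after $\gamma$* is a family $z=(z_r)_{r>\gamma}$ with $z_r=z_r(i_{\gamma+1},\dots,i_r)\in\mathcal C(\omega_r^{i_r})$. Plans form a compact convex set. Write $\Sigma z=\sum_{r>\gamma}z_r$.

Fix $\varepsilon\in(0,1]$. Obtain $i'$ from $i$ by redrawing each index independently with probability $\varepsilon$, and put $(\mathcal Ng)(i)=\mathbb E[g(i')\mid i]$. Define

$$V_\gamma(s)=\max_{z\text{ a plan after }\gamma}\ \mathbb E_i\,\Phi\big(s+(\mathcal N\Sigma z)(i)\big),\qquad V_\Gamma=\Phi.\tag{2}$$

At $\varepsilon=1$ this is the empirical fluid relaxation. At $\varepsilon=0$ it would be the empirical dynamic program.

**Proposition 1.** *Each $V_\gamma$ is concave, is 1-Lipschitz for $\|\cdot\|_\infty$, and depends only on the samples of periods after $\gamma$. Moreover:*

*(a) For every $s$ there are $y^i\in\mathcal C(\omega^i_\gamma)$, with average $\bar y$, such that*
$$V_{\gamma-1}(s)\le\frac1N\sum_{i=1}^NV_\gamma\big(s+y^i+\varepsilon(\bar y-y^i)\big).$$

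*(b) With probability at least $1-\delta$,*
$$V_0(0)\ge\frac{\Gamma\,\mathrm{OPT}}{LD}-\sqrt{\frac{\Gamma\log(1/\delta)}{2N}}.$$

### 3.3. The Problem without Constraints

Acting greedily on $V_\gamma$ may steer the state to places where the samples are misleading. We guard against this with *buffers*, which are fictitious additions to the state that carry a convex charge. Buffer $j$ is re-optimized every $2^j$ periods. Put

$$\mu=\varepsilon\sqrt\Gamma+\sqrt{K\Gamma/N},\qquad\eta=\mu/\Gamma,\qquad J=\lfloor\log_2\Gamma\rfloor,$$

$$c(a)=32\mu\log\sum_{k=1}^K2\cosh\frac{a^{(k)}}{16\mu},$$

where $a^{(k)}$ is the $k$th coordinate of $a$. Let $2^{\nu(\gamma)}$ be the largest power of two dividing $\gamma$.

**Algorithm 1 (Buffered planning).** Start with $b_0=\dots=b_J=0\in\mathbb R^K$. For $\gamma=1,\dots,\Gamma$:

1. Observe $\omega_\gamma$. Set $k=\nu(\gamma)+1$ and $\sigma=\sum_{r<\gamma}y_r+\sum_{j\ge k}b_j$.
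2. Using Proposition 2, find an approximate maximizer $(y_\gamma,a_\gamma)$ of
$$G_\gamma(y,a)=V_\gamma(\sigma+y+ka)-k\,c(a),\qquad y\in\mathcal C(\omega_\gamma),\quad\|a\|_\infty\le c(0).\tag{3}$$
3. Set $b_0=\dots=b_{k-1}=a_\gamma$.
4. Play $y_\gamma$ if decisions are divisible. Otherwise round it using Proposition 3.

**Proposition 2.** *A randomized algorithm finds a feasible point of (3), with expected suboptimality at most $\eta$, in $T^{O(\varepsilon^{-1}\log T)}$ operations. It returns $y_\gamma$ as the average of $M$ points of $\mathcal F(\omega_\gamma)$, where $M$ is a fixed power of two.*

**Proposition 3.** *One can select $f_\gamma$ online from these $M$ points, in $O(KM)$ operations per period, so that*
$$\mathbb E\Big\|\sum_\gamma(f_\gamma-y_\gamma)\Big\|_\infty=O\big(\sqrt K\log(K\Gamma)\big).$$

**Main Results.** Write $\mathbb E_{\rm on}$ for expectation conditional on the offline phase.

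**Theorem 1.** *Let Assumption 1 hold, and let $T\ge K\Gamma$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Algorithm 1 uses at most $T$ simulated scenarios and $T^{O(\varepsilon^{-1}\log T)}$ operations. With probability at least $1-\delta$,*

$$\mathbb E_{\rm on}[\mathrm{Reg}]\le\mathrm{Reg}^\star+LD\,\Delta(\delta),\qquad
\Delta(\delta):=C\log^2\!\Big(\frac{2T}\delta\Big)\Big(\frac\varepsilon{\sqrt\Gamma}+\sqrt{\frac KT}+\frac{\sqrt K}\Gamma\Big),$$

*where $C\ge1$ is an absolute constant. The term $\sqrt K/\Gamma$ is omitted for divisible decisions.*

Two choices of $\varepsilon$ are of particular interest. We describe them for divisible decisions.

- Taking $\varepsilon=\sqrt{K\Gamma/T}$ gives excess regret $\tilde O(LD\sqrt{K/T})$. When $T<K\Gamma$, bound (1) in the $\ell_\infty$ norm already gives this rate. It therefore holds for all $T$ and $\Gamma$.
- Fix any $p>0$, and take $\varepsilon$ inverse-polylogarithmic and $T=\lceil K\Gamma/\varepsilon^2\rceil$. The excess regret falls below $LD/(\sqrt\Gamma\log^p(K\Gamma))$, in time quasi-polynomial in $K\Gamma$.

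We sketch the proof. The vector $\theta_\gamma=\nabla c(a_\gamma)$ acts as a price. Re-optimizing a buffer raises a potential by at least a multiple of $\mu$ times the squared change in price since its last update. The fastest buffer pays for the error in the Bellman inequality that comes from the price responding to the current scenario. The remaining error is the sampling error in $\sum_\gamma h(\cdot,\theta_{\gamma-1})$. We split it over dyadic time intervals and charge each interval to the buffer of the same length. The buffers cost only $\tilde O(\mu)$ in total.

### 3.4. Solving the Constrained Problem

Let $S\subseteq[0,1]^K$ be nonempty, closed and convex. Let $d(\cdot,S)$ be the distance in $\|\cdot\|$, and assume its subgradients can be evaluated. Let $\mathrm{OPT}_\tau$ be the best value among non-anticipatory policies with $\mathbb E\,d(\bar f,S)\le D\tau$.

**Theorem 2.** *In the setting of Theorem 1, let $\tau\ge\Delta(\delta/(4T))$, and suppose that such a policy exists. There is a policy that uses $O(\sqrt T)$ further simulated trajectories and $T^{O(\varepsilon^{-1}\log T)}$ operations and that, with probability at least $1-\delta$, satisfies*

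$$\mathbb E_{\rm on}\phi(\bar f)\ge\mathrm{OPT}_\tau-6LD\tau,\qquad\mathbb E_{\rm on}d(\bar f,S)\le32D\tau.$$

If some online policy is feasible almost surely, as CLTW's constrained problem requires, we may take $\tau=\Delta(\delta/(4T))$. Their Theorem 2 uses $T$ trajectories and has violation $\tilde O(D/\sqrt\Gamma)$ even for unlimited $T$. It compares the reward with the hindsight optimum, whereas ours compares it with the online optimum.

## 4. Extension: Lower Bounds

The following result limits what any horizon-free guarantee can say. It allows unlimited computation and adaptive simulation.

**Theorem 3.** *In each case below, every policy using at most $T$ simulated scenarios suffers the stated loss on some instance with divisible decisions and $L=D=1$.*

*(a) If $K=1$ and $\Gamma=4T$, then $\mathrm{OPT}-\mathbb E\phi(\bar f)=\Omega(T^{-1/2})$.*

*(b) If $\Gamma$ is even, $K$ is a power of two, $256\Gamma\le K\le\Gamma^2/(16\log\Gamma)$ and $T\le K/4$, then $\mathrm{OPT}-\mathbb E\phi(\bar f)\ge1/(50\sqrt\Gamma)$.*

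By (a), the exponent of $T$ in our horizon-free bound is optimal. In (b), take $K$ as large as allowed and $T=K/4$. The loss is then $\Omega((K/\log K)^{1/4}/\sqrt T)$, so the factor $\sqrt K$ cannot be replaced by logarithms.

## 5. Applications in Resource Allocation

**Capacity pooling.** A supplier splits each period's capacity among $K$ customers with non-stationary demands in $[0,1]$, and has promised customer $k$ an average supply $t_k$. Take $\phi(w)=-\max_k(t_k-w_k)_+$, so that $L=D=1$. The oracle is a sorting step. Theorem 1 brings the expected worst shortfall within $\tilde O(\varepsilon/\sqrt\Gamma)$ of the best possible, using $O(K/\varepsilon^2)$ samples per period.

**Network revenue management.** There are $K-1$ resources with integer capacities $B_k$. Each option earns at most 1 and uses zero or one unit of each resource, and rejection is always allowed. Take $\phi(w)=w_K-\sum_{k<K}(w_k-B_k/\Gamma)_+$, which is $K$-Lipschitz in $\ell_\infty$.

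Run Algorithm 1 virtually, and cancel any option that uses a resource whose virtual count has already reached capacity. At most the total overuse is cancelled, so this feasible policy earns at least $\Gamma\phi(\bar f)$. With $K\le\Gamma$, $T=\Gamma^2$ and $\varepsilon=\sqrt{K/\Gamma}$, its total expected revenue is within $\tilde O(K^{3/2})$ of the optimal dynamic policy. At this accuracy our operation bound is $\exp(\tilde O(\sqrt{\Gamma/K}))$.

## 6. Concluding Remarks

Simulation remains useful well beyond the point where (1) saturates. It brings the planner close to the optimal dynamic policy, and doing so below the square-root scale does not require exponential time.

The policy is much more expensive than CLTW's, and we regard it as a complexity result. Three questions remain open. Can the time be made polynomial for fixed $\varepsilon$? What is the correct power of $K$, between $1/4$ and $1/2$? What is the exact joint dependence on $T$ and $\Gamma$ when $T\gg\Gamma$? On the last point, we claim optimality in $T$ only among bounds that are uniform in $\Gamma$.

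## References

Agrawal, S., N. Devanur. 2015. Fast algorithms for online stochastic convex programming. *SODA*.

Alweiss, R., Y. Liu, M. Sawhney. 2021. Discrepancy minimization via a self-balancing walk. *STOC*.

Asgari, K., M. Neely. 2022. Projection-free non-smooth convex programming. Preprint.

Bampou, D., D. Kuhn. 2011. Scenario-free stochastic programming with polynomial decision rules. *IEEE CDC*.

Barros, P., V. Guigues. 2026. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161.

Besbes, O., Y. Kanoria, A. Kumar. 2022. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Cetin, S., Y. Chen, D. Goldberg. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Cheung, W. C., G. Lyu. 2025. Online planning in nonstationary environments. *Operations Research*.

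Cheung, W. C., G. Lyu, C.-P. Teo, H. Wang. Online planning with offline simulation. Working paper.

Dwivedi, R., L. Mackey. 2021. Kernel thinning. *COLT*.

Faw, M., S. Singla, Y. Wang. 2026. Online allocation using few samples. arXiv:2609.17343.

Feng, Y., J. Jiang, Y. Wang. 2026. Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114.

Ghuge, R., S. Singla, Y. Wang. 2025. Single-sample and robust online resource allocation. *STOC*.

Jiang, J., X. Li, J. Zhang. 2025. Online stochastic optimization with Wasserstein-based nonstationarity. *Management Science*.

Jin, B., T. Kesselheim, W. Ma, S. Singla. 2024. Sample complexity of posted pricing for a single item. *NeurIPS*.

Klivans, A., R. O'Donnell, R. Servedio. 2004. Learning intersections and thresholds of halfspaces. *JCSS*.

Lan, G. 2022. Complexity of stochastic dual dynamic programming. *Mathematical Programming*.

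Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Liang, T., A. Rakhlin, K. Sridharan. 2015. Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Mak, W.-K., D. Morton, R. Wood. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*.

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*.

Xie, Y., W. Ma, L. Xin. 2024. VC theory for inventory policies. arXiv:2404.11509.

Xu, H., O. Shen, P. Glynn, Y. Ye, P. Jaillet. 2026. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.

Yang, Z., R. Kumar, C. Kroer. 2026. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469.

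Zhang, J., P. Jaillet. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proofs

Put $\ell=\log(2T/\delta)$. Let $P_\gamma$ denote expectation under $\Xi_\gamma$, and $\hat P_\gamma$ the average over its $N$ samples. The parameters satisfy

$$\frac{\varepsilon^2}\mu\le\eta,\qquad\frac K{\mu N}\le\eta,\qquad\sqrt{\frac KT}\le\eta\le\frac\varepsilon{\sqrt\Gamma}+\sqrt{\frac{2K}T}.\tag{4}$$

In particular $\mu$, $1/\mu$, $1/\eta$ and $c(0)$ are all at most $T^{O(1)}$.

### A.1. Proof of Proposition 1

The objective in (2) is jointly concave in $(s,z)$ and 1-Lipschitz in $s$. It involves only the samples of later periods. This proves the first assertions.

(a) An optimal plan after $\gamma-1$ specifies, for each value $i$ of $i_\gamma$, an outcome $y^i$ and a plan $z^i$ after $\gamma$. Let $\bar z$ be the average of the $z^i$. The operator $\mathcal N$ acts independently on each index. Hence, when $i_\gamma=i$, the smoothed total equals

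$$(1-\varepsilon)y^i+\varepsilon\bar y+\mathcal N\Sigma\big[(1-\varepsilon)z^i+\varepsilon\bar z\big].$$

By convexity, the bracket is a plan after $\gamma$. Averaging first over the later indices and then over $i$ proves (a).

(b) Define $\hat V_\Gamma=V^\star_\Gamma=\Phi$ and

$$\hat V_{\gamma-1}(s)=\hat P_\gamma\max_{y\in\mathcal C(\omega)}\hat V_\gamma(s+y),\qquad V^\star_{\gamma-1}(s)=P_\gamma\max_{y\in\mathcal C(\omega)}V^\star_\gamma(s+y).$$

Dynamic program $\hat V$ solves the empirical problem. By Jensen's inequality, $\mathbb E\Phi(\mathcal N\Sigma z)\ge\mathbb E\Phi(\Sigma z)$, so $V_0(0)\ge\hat V_0(0)$. Also $V_0^\star(0)\ge\Gamma\,\mathrm{OPT}/(LD)$.

The function $\hat V_\gamma$ is independent of the period-$\gamma$ samples, and an expected maximum is at least the maximum of the expectations. Backward induction therefore gives $\mathbb E\hat V_\gamma(s)\ge V_\gamma^\star(s)$ for all $s$.

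Changing one period-$\gamma$ sample changes $\hat V_{\gamma-1}$ by at most $1/N$ uniformly, and the recursion does not enlarge uniform differences. McDiarmid's inequality over the $\Gamma N$ samples proves (b). ■

### A.2. Proof of Proposition 2

**Reduction to low degree.** Since $N$ is a power of two, functions on $\{1,\dots,N\}$ have a $\pm1$-valued orthonormal basis $\psi_0\equiv1,\psi_1,\dots,\psi_{N-1}$. For $\alpha=(\alpha_r)_{r>\gamma}$, let $\chi_\alpha(i)=\prod_r\psi_{\alpha_r}(i_r)$, and let $|\alpha|$ count the nonzero entries. The $\chi_\alpha$ form an orthonormal basis, and $\mathcal N\chi_\alpha=(1-\varepsilon)^{|\alpha|}\chi_\alpha$.

For a plan $z$, put $w_\alpha=\mathbb E[\chi_\alpha\Sigma z]\in\mathbb R^K$. Parseval's identity gives

$$\mathbb E\Big\|\mathcal N\Sigma z-\sum_{|\alpha|\le m}(1-\varepsilon)^{|\alpha|}\chi_\alpha w_\alpha\Big\|_2^2\le e^{-2\varepsilon m}K\Gamma^2\le(\eta/4)^2$$

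for $m=\lceil\varepsilon^{-1}\log(4\sqrt K\Gamma/\eta)\rceil=O(\varepsilon^{-1}\log T)$. At most $T^m$ indices $\alpha$ satisfy $|\alpha|\le m$.

Let $\mathcal Z$ be the compact convex set of triples $v=(y,a,w)$ in which $(y,a)$ is feasible for (3) and $w=(w_\alpha)_{|\alpha|\le m}$ comes from a plan. On the whole ambient space, define the concave function

$$H(v)=\mathbb E_i\,\Phi\Big(\sigma+y+ka+\sum_{|\alpha|\le m}(1-\varepsilon)^{|\alpha|}\chi_\alpha(i)w_\alpha\Big)-k\,c(a).$$

Then $|\max_wH(y,a,w)-G_\gamma(y,a)|\le\eta/4$, where $w$ ranges over plans. It suffices to maximize $H$ over $\mathcal Z$ with expected error $\eta/2$.

**Two estimators.** One draw of $i$ and one supergradient of $\Phi$ give an unbiased estimate $\hat g(v)$ of a supergradient of $H$. Drawing $i$ requires no new simulation.

Next, consider maximizing $\langle p,v\rangle$ over $\mathcal Z$. The $y$ component takes one oracle call, and the $a$ component is immediate. For the $w$ component,

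$$\sum_\alpha\langle p_\alpha,w_\alpha\rangle=\sum_{r>\gamma}\mathbb E\langle\pi_r,z_r\rangle,\qquad\pi_r=\sum_{\alpha:\ \alpha_t=0\ \forall t>r}\chi_\alpha p_\alpha .$$

So the plan that calls the oracle on $(\omega_r^{i_r},\pi_r)$ is optimal. Running it on one fresh draw of $i$ gives the unbiased estimates $\chi_\alpha(i)\,\Sigma z(i)$ of its coefficients.

All these estimates, and all points of $\mathcal Z$, have Euclidean norm at most some $R=T^{O(m)}$. In particular, $H$ is $R$-Lipschitz.

**Iteration.** Let $\Pi$ project onto the Euclidean ball of radius $R$, and set $u_1=p_1=0$. Let $v_t$ be the above maximizer for $p_t$, and let $\hat v_t$ be its estimate. For $t=1,\dots,M$, update

$$u_{t+1}=\Pi\Big(u_t+\frac{\hat g(u_t)-p_t}{\sqrt M}\Big),\qquad p_{t+1}=\Pi\Big(p_t-\frac{\hat v_t-u_t}{\sqrt M}\Big).$$

Let $v^*$ maximize $H$ on $\mathcal Z$, let bars denote averages over $t$, and put

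$$Q=\mathbb E\,\frac1M\sum_t\big[H(u_t)+\langle p_t,v_t-u_t\rangle\big].$$

Both updates are online gradient steps with average regret $O(R^2/\sqrt M)$ (Zinkevich 2003). The first, together with $\langle p_t,v_t-v^*\rangle\ge0$, gives $Q\ge H(v^*)-O(R^2/\sqrt M)$. The second, together with concavity and $\mathbb E\|M^{-1}\sum_t(\hat v_t-v_t)\|_2\le R/\sqrt M$, gives

$$Q\le\mathbb E\big[H(\bar u)-R\|\bar v-\bar u\|_2\big]+O(R^2/\sqrt M)\le\mathbb EH(\bar v)+O(R^2/\sqrt M).$$

Thus a power of two $M=O(R^4/\eta^2)=T^{O(m)}$ suffices. The point $\bar v$ lies in $\mathcal Z$, and its components $(y,a)$ are known exactly. Its component $y$ is an average of $M$ oracle outputs. ■

### A.3. Proof of Proposition 3

We use the following theorem of Alweiss et al. (2021). For any fixed sequence of $n$ vectors in the Euclidean unit ball of $\mathbb R^K$, a randomized online algorithm assigns signs using $O(K)$ operations per vector. With probability at least $1-\delta'$, the signed sum has $\ell_\infty$ norm $O(\log(nK/\delta'))$. If the algorithm fails, we continue with arbitrary signs.

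In each period, halve the list of $M$ points until one point remains. At level $j$, split the $2^j$ current points into pairs $(p,p')$. Sign $(p-p')/\sqrt K$, and keep $p$ or $p'$ according to the sign. Each level uses its own independent copy of the algorithm across all periods, with $\delta'=1/\Gamma$.

The lists produced by Algorithm 1 do not depend on the rounding. The input of level $j$ is therefore independent of that level's coins. Level $j$ changes the sum over periods of the list averages by $2^{-j}\sqrt K$ times its signed sum. On failure, this change has $\ell_\infty$ norm at most $\Gamma$.

To make the failure terms summable, replace $\delta'$ at level $j$ by $2^{-j}/\Gamma$. The expected total error is then at most

$$\sum_{j\ge1}2^{-j}\Big[O\big(\sqrt K(j+\log(K\Gamma))\big)+1\Big]=O\big(\sqrt K\log(K\Gamma)\big).\qquad■$$

### A.4. Proof of Theorem 1

Because outcomes lie in $[0,1]^K$,

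$$h(\cdot,\theta)-h(\cdot,\theta')\text{ takes values in an interval of length }\|\theta-\theta'\|_1.\tag{5}$$

Put $e_\gamma(\theta)=(P_\gamma-\hat P_\gamma)h(\cdot,\theta)$, so that $e_\gamma(0)=0$. Let

$$U_\gamma(\vartheta)=\sup_s\{V_\gamma(s)-\langle\vartheta,s\rangle\}.$$

This function is proper and lower semicontinuous, and it is finite only when $\|\vartheta\|_1\le1$. We have $V_\gamma(s)\le U_\gamma(\vartheta)+\langle\vartheta,s\rangle$, with equality if $\vartheta$ is a supergradient at $s$. Define

$$Z_\gamma(s,\theta,\omega)=\min_\vartheta\Big\{U_\gamma(\vartheta)+\langle\vartheta,s\rangle+h(\omega,\vartheta)-h(\omega,\theta)+2\mu\|\vartheta-\theta\|_1^2\Big\}.\tag{6}$$

**Lemma 1.** *With probability at least $1-\delta/3$, for all $\gamma$, all $\|s\|_\infty\le\Gamma+(J+1)c(0)$ and all $\|\theta\|_1\le2$,*

$$P_\gamma\big[Z_\gamma(s,\theta,\cdot)+h(\cdot,\theta)\big]\ge V_{\gamma-1}(s)+e_\gamma(\theta)-O(\eta\ell).$$

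*Proof.* Fix $\gamma,s,\theta$, and condition on the samples of later periods. This fixes $U_\gamma$. Write $Z(\omega)$ for (6), and $q(\omega)$ for the same minimum with $\mu$ in place of $2\mu$.

Let $\vartheta^i$ attain $q(\omega_\gamma^i)$. Proposition 1(a) and the identity $\sum_i\langle\theta,\bar y-y^i\rangle=0$ give

$$V_{\gamma-1}(s)\le\frac1N\sum_i\Big[U_\gamma(\vartheta^i)+\langle\vartheta^i,s\rangle+h(\omega^i_\gamma,\vartheta^i)+\varepsilon\|\vartheta^i-\theta\|_1\Big].$$

Since $\varepsilon x\le\mu x^2+\varepsilon^2/(4\mu)$, it follows from (4) that

$$V_{\gamma-1}(s)\le\hat P_\gamma q+\hat P_\gamma h(\cdot,\theta)+\eta.\tag{7}$$

We now compare $\hat P_\gamma q$ with $P_\gamma Z$. Let $\vartheta$ attain $Z(\omega)$, and put $r=\|\vartheta-\theta\|_1$. Using this $\vartheta$ in the definition of $q$, together with (5), we get

$$q(\omega)\le Z(\omega)-\mu r^2,\qquad q^+:=\sup_{\omega'}q(\omega')\le Z(\omega)+r-\mu r^2.$$

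Hence $Y:=(q^+-Z)_+$ satisfies $Y\le\min\{r,1/(4\mu)\}$. Treating the cases $Y=0$ and $Y>0$ separately, we obtain

$$Z\ge q^+-Y,\qquad q\le q^+-Y-\mu Y^2.$$

With $X=\mu Y\in[0,1/4]$, this yields

$$\mu(\hat P_\gamma q-P_\gamma Z)\le P_\gamma X-\hat P_\gamma(X+X^2).$$

On $[0,1/4]$ we have $e^{-x-x^2}\le1-x$. By independence of the samples,

$$\mathbb E\exp\Big(N\big[P_\gamma X-\hat P_\gamma(X+X^2)\big]\Big)\le\big(e^{P_\gamma X}(1-P_\gamma X)\big)^N\le1.$$

Thus $\hat P_\gamma q-P_\gamma Z\le u/(\mu N)$ with probability at least $1-e^{-u}$.

Both $q$ and $Z$ are 1-Lipschitz in $s$ and $(1+12\mu)$-Lipschitz in $\theta$ on the stated ranges. A fixed net of $T^{O(K)}$ pairs $(s,\theta)$ therefore approximates them within $\eta$. Take a union bound over this net and over $\gamma$, with $u=O(K\ell)$. Combining the result with (4) and (7) proves the lemma. ■

**Lemma 2.** *With probability at least $1-\delta/3$, for every interval $I$ of periods and all $\|\theta\|_1,\|\theta'\|_1\le2$,*

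$$\sum_{r\in I}\big[e_r(\theta)-e_r(\theta')\big]\ge-\mu\|\theta-\theta'\|_1^2-O(|I|\eta\ell).$$

*Proof.* Fix $I,\theta,\theta'$. By (5) and Hoeffding's inequality, with probability at least $1-e^{-u}$ the sum is at least

$$-\|\theta-\theta'\|_1\sqrt{\frac{|I|u}{2N}}\ \ge\ -\mu\|\theta-\theta'\|_1^2-\frac{|I|u}{8\mu N}.$$

Both sides are $T^{O(1)}$-Lipschitz in $(\theta,\theta')$. Take a union bound over the intervals and over a net of size $T^{O(K)}$, with $u=O(K\ell)$, and use (4). ■

Fix samples for which both lemmas hold, and for which Proposition 1(b) holds with $\delta/3$. This event has probability at least $1-\delta$. All expectations below are conditional on these samples.

**Step 1: The potential.** Direct calculation gives

$$c(a)\ge2\|a\|_\infty,\qquad c(0)=32\mu\log(2K),\qquad\nabla c(0)=0,\qquad\|\nabla c\|_1\le2,$$

and $u^\top\nabla^2c\,u\le\|u\|_\infty^2/(8\mu)$. The standard lower bound for smooth convex functions then gives

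$$B(a,a'):=c(a)-c(a')-\langle\nabla c(a'),a-a'\rangle\ge4\mu\|\nabla c(a)-\nabla c(a')\|_1^2.\tag{8}$$

Let $a_0=0$, $\theta_\gamma=\nabla c(a_\gamma)$ and $\gamma^-=\gamma-2^{\nu(\gamma)}$. Using the buffers at the end of period $\gamma$, define

$$s_\gamma=\sum_{r\le\gamma}y_r+\sum_{j=0}^Jb_j,\qquad\Psi_\gamma=V_\gamma(s_\gamma)-\sum_{j=0}^Jc(b_j).$$

The pairs $(s_\gamma,\theta_\gamma)$ lie in the range covered by Lemma 1. Since $\Phi$ is 1-Lipschitz,

$$\Psi_0=V_0(0)-O(\mu\ell^2),\qquad\Psi_\Gamma\le\Phi\Big(\sum_\gamma y_\gamma\Big).\tag{9}$$

**Step 2: One period.** We have $G_\gamma(y,a)\le G_\gamma(y,0)+k(c(0)-\|a\|_\infty)$. So an exact maximizer $(y^*,a^*)$ of (3) remains optimal when the bound on $a$ is dropped.

By the optimality conditions, $\theta^*=\nabla c(a^*)$ is a supergradient of $V_\gamma$ at $\sigma+y^*+ka^*$, and $\langle\theta^*,y^*\rangle=h(\omega_\gamma,\theta^*)$. Let $\eta_\gamma=G_\gamma(y^*,a^*)-G_\gamma(y_\gamma,a_\gamma)$, so that $\mathbb E\eta_\gamma\le\eta$. The supergradient inequality and (8) give

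$$\eta_\gamma\ge kB(a_\gamma,a^*)\ge4\mu\|\theta_\gamma-\theta^*\|_1^2.\tag{10}$$

Just before period $\gamma$, each buffer $j<k$ holds $a_{\gamma-2^j}$. Hence $\sigma=s_{\gamma-1}-\sum_{j<k}a_{\gamma-2^j}$, and

$$\begin{aligned}\Psi_\gamma-\Psi_{\gamma-1}+\eta_\gamma&=G_\gamma(y^*,a^*)+\sum_{j<k}c(a_{\gamma-2^j})-V_{\gamma-1}(s_{\gamma-1})\\&=U_\gamma(\theta^*)+\langle\theta^*,s_{\gamma-1}\rangle+h(\omega_\gamma,\theta^*)-V_{\gamma-1}(s_{\gamma-1})+\sum_{j<k}B(a_{\gamma-2^j},a^*).\end{aligned}$$

The last sum is at least the average of its first and last terms. By (8) and (10), it is therefore at least

$$2\mu\|\theta^*-\theta_{\gamma-1}\|_1^2+2\mu\|\theta^*-\theta_{\gamma^-}\|_1^2\ \ge\ 2\mu\|\theta^*-\theta_{\gamma-1}\|_1^2+\mu\|\theta_\gamma-\theta_{\gamma^-}\|_1^2-\eta_\gamma.$$

Using $\vartheta=\theta^*$ in (6), we conclude that

$$\Psi_\gamma-\Psi_{\gamma-1}\ge Z_\gamma(s_{\gamma-1},\theta_{\gamma-1},\omega_\gamma)+h(\omega_\gamma,\theta_{\gamma-1})-V_{\gamma-1}(s_{\gamma-1})+\mu\|\theta_\gamma-\theta_{\gamma^-}\|_1^2-2\eta_\gamma.$$

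The scenario $\omega_\gamma$ is independent of $(s_{\gamma-1},\theta_{\gamma-1})$. Applying Lemma 1 and summing over periods gives

$$\mathbb E\Psi_\Gamma\ge\Psi_0+\mathbb E\sum_{\gamma=1}^\Gamma\Big[e_\gamma(\theta_{\gamma-1})+\mu\|\theta_\gamma-\theta_{\gamma^-}\|_1^2\Big]-O(\mu\ell).\tag{11}$$

**Step 3: Dyadic decomposition.** Start at $r-1$ and repeatedly apply $\gamma\mapsto\gamma^-$, which deletes the lowest nonzero binary digit. The chain reaches $0$ within $J+1$ steps. It visits $\gamma\ge1$ exactly when $r$ belongs to

$$I_\gamma=\{\gamma+1,\dots,\min(\gamma+2^{\nu(\gamma)},\Gamma)\}.$$

Thus $\sum_\gamma|I_\gamma|\le(J+1)\Gamma$. Since $e_r(\theta_0)=0$, telescoping along the chains and applying Lemma 2 gives, on every path,

$$\sum_{r=1}^\Gamma e_r(\theta_{r-1})=\sum_{\gamma=1}^{\Gamma-1}\sum_{r\in I_\gamma}\big[e_r(\theta_\gamma)-e_r(\theta_{\gamma^-})\big]\ge-\mu\sum_{\gamma=1}^{\Gamma-1}\|\theta_\gamma-\theta_{\gamma^-}\|_1^2-O(\mu\ell^2).$$

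The squared terms are absorbed by those in (11). With (9) and Proposition 1(b), we obtain

$$\mathbb E\,\Phi\Big(\sum_\gamma y_\gamma\Big)\ge\frac{\Gamma\,\mathrm{OPT}}{LD}-O(\mu\ell^2).$$

If decisions are indivisible, Proposition 3 costs a further $O(\sqrt K\ell)$. Multiplying by $LD/\Gamma$ and using (4) proves the regret bound. Propositions 2 and 3 give the operation count. ■

### A.5. Proof of Theorem 2

We may assume $\tau\le1$. Put $\rho=2\tau$ and $n=\lceil1/\rho\rceil$. For a policy, define

$$A=\frac{\mathbb E_{\rm on}\phi(\bar f)-\mathrm{OPT}_\tau}{LD}\in[-1,1],\qquad E=\frac{\mathbb E_{\rm on}d(\bar f,S)}D\in[0,1].$$

For $\beta\in\{0,1/n,\dots,1\}$, let $\pi_\beta$ be Algorithm 1 for the 1-Lipschitz concave objective $(1-\beta)\phi/L-\beta\,d(\cdot,S)$. All these policies use the same samples, and there are at most $2T$ of them. Apply Theorem 1, comparing with the policies that define $\mathrm{OPT}_\tau$. With probability at least $1-\delta/2$,

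$$(1-\beta)A_\beta-\beta E_\beta\ge-\rho\qquad\text{for all }\beta.\tag{12}$$

Run each policy on $O(\rho^{-1}\ell)=O(\sqrt T)$ fresh trajectories, and let $\hat E_\beta$ be the average of $d(\bar f,S)/D$. By Chernoff's bound, with probability at least $1-\delta/2$,

$$E_\beta/2-\rho\le\hat E_\beta\le2E_\beta+\rho\qquad\text{for all }\beta.\tag{13}$$

If $\hat E_0\le7\rho$, use $\pi_0$. It has $A\ge-\rho$ and $E\le16\rho$.

Otherwise, note that (12) and (13) give $\hat E_1\le3\rho$. So there are adjacent grid points $\beta<\beta'$ with $\hat E_\beta>7\rho\ge\hat E_{\beta'}$. At the start of the online phase, choose randomly between these two policies, with weights that make the mixed estimate equal to $7\rho$. By (13), the mixture has $3\rho\le E\le16\rho$.

Replacing the weight $\beta'$ by $\beta$ changes the left side of (12) by at most $2/n\le2\rho$. The mixture therefore satisfies

$$(1-\beta)A\ge\beta E-3\rho\ge-3(1-\beta)\rho.$$

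Since $\beta<1$, we get $A\ge-3\rho$. ■

### A.6. Proof of Theorem 3

(a) Let $\phi(w)=-|w-1/2|$. In the first $2T$ periods, any outcome in $[0,1]$ is available. Each of the last $2T$ periods has a deterministic outcome in $\{0,1\}$. Then $\mathrm{OPT}=0$.

Choose these deterministic outcomes by independent fair coins. At least $T$ of them are unseen when the first half ends. Since a median minimizes the expected absolute deviation, the average loss is at least

$$\frac{\mathbb E|\mathrm{Bin}(T,1/2)-T/2|}{4T}=\Omega(T^{-1/2}).$$

(b) Write $\Gamma=2n$ and $K=2m$, so that $256n\le m\le n^2/(8\log n)$. Let $\mathsf H$ be a $K\times K$ Hadamard matrix. Encode a vector $z$ with $\|\mathsf Hz\|_\infty\le1$ by the outcome $(\mathbf 1+\mathsf Hz)/2$. The sum of the encoded vectors is $\zeta=\Gamma\mathsf H^{-1}(2\bar f-\mathbf 1)$. Set

$$\phi(\bar f)=-\frac{\|(\zeta-\mathbf 1/2)_+\|_2}{2\Gamma}.$$

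This function is concave. It is 1-Lipschitz in $\ell_\infty$, because $\|\mathsf H^{-1}x\|_2\le\|x\|_\infty$.

Index the coordinates of $z$ by $(i,\pm)$ for $i\le m$. For $u\in[-1,1]^m$, let $z(u)_{(i,\pm)}=\mp u_i/2$. In each of the first $n$ periods, the planner may choose any $z(u)/n$ with $\|\mathsf Hz(u)\|_\infty\le n$.

The instance has hidden signs $\xi\in\{\pm1\}^m$, which we draw uniformly. Each of the last $n$ periods forces $z$ to be the unit vector at $(i,\xi_i)$, for an independent uniform $i$. Let $n_i$ count the occurrences of $i$, and let $\bar u$ be the average choice in the first half. Then

$$\Lambda:=-2\Gamma\phi(\bar f)=\Big(\sum_i\Big(n_i-\frac{1+\xi_i\bar u_i}2\Big)_+^2\Big)^{1/2}\le n.$$

An informed planner chooses $u=\xi$ whenever this is allowed. By Hoeffding's inequality, it is disallowed with probability at most $2Ke^{-n^2/(2m)}\le n^{-2}$. When it is allowed, $\Lambda^2\le\sum_in_i(n_i-1)$, and this sum has mean at most $n^2/m$. So the informed planner achieves

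$$\mathbb E\Lambda\le\frac n{\sqrt m}+\frac1n\le\frac{\sqrt n}{16}+\frac1n.$$

A planner with $T\le m/2$ samples has at least $m/2$ unseen signs when the first half ends. Each of them satisfies $\xi_i\bar u_i\le0$ with conditional probability at least $1/2$. Let $X=\sum_{i:\ \xi_i\bar u_i\le0}n_i$. Then $X\le n$, $\mathbb EX\ge n/4$ and $\Lambda^2\ge X/4$. Consequently,

$$\mathbb E\Lambda\ge\frac{\mathbb EX}{2\sqrt n}\ge\frac{\sqrt n}8.$$

The constraints on $m$ force $n\ge2048$. The loss averaged over $\xi$ is therefore at least $(\sqrt n/16-1/n)/(4n)\ge1/(50\sqrt\Gamma)$, and some $\xi$ gives at least this loss. ■
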